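# The parameter range of the preconditioned Gauss–Seidel method for H-matrices is NP-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2008, Liu, Chen and Cai showed that the Gauss–Seidel method with preconditioner $I+S_\alpha$ or $I+K_\beta$ converges for an H-matrix while each of its $n-1$ nonnegative parameters stays below an explicit bound greater than 1. We ask how far such bounds can be improved. For both preconditioners, and already for strictly diagonally dominant M-matrices, the side of the largest cube $[0,t]^{n-1}$ of convergent parameters is NP-hard to approximate within any constant factor. For $I+S_\alpha$, unless P = NP, no valid polynomial-time criterion can always increase the excess of their bound over 1 by a factor $1+\varepsilon$, even when the true excess is promised to be exponentially larger. We also show, unconditionally, that with one common parameter, convergence and divergence can be prescribed on any two disjoint compact subsets of $(1,\infty)$.

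*Keywords:* H-matrix; Preconditioner; Gauss–Seidel method; Convergence domain; NP-hardness

## 1. Introduction

Let $Ax=b$ be a linear system of order $n$, with $A=I-L-U$ and $L$, $U$ strictly lower and strictly upper triangular. Given a nonsingular matrix $P$, write $PA=M-N$, where $M$ is the lower triangular part of $PA$, diagonal included. The preconditioned Gauss–Seidel method is

$$x^{k+1}=M^{-1}Nx^k+M^{-1}Pb,\qquad k=0,1,2,\ldots. \tag{1}$$

We study $P=I+S_\alpha$ (*case S*) and $P=I+K_\beta$ (*case K*). The only possibly nonzero entries of $S_\alpha$ and $K_\beta$ are

$$(S_\alpha)_{i,i+1}=-\alpha_ia_{i,i+1},\qquad (K_\beta)_{i+1,i}=-\beta_ia_{i+1,i},\qquad i=1,\ldots,n-1.$$

Case S is due to Gunawardena et al. [2] for $\alpha_i=1$, and to Kohno et al. [3] for general parameters. Further convergence and comparison theorems are given in [4–6]. Liu, Chen and Cai [1] treated H-matrices with nonzero superdiagonal. Let $\langle A\rangle$ be the comparison matrix, and let $u>0$ satisfy $r=\langle A\rangle u>0$. They proved convergence whenever $0\le\alpha_i<\alpha_i'(u)$ for all $i$, where

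$$\alpha_i'(u)=\frac{r_i+2|a_{i,i+1}|u_{i+1}}{|a_{i,i+1}|\,(2u_{i+1}-r_{i+1})}>1. \tag{2}$$

They also gave an analogous bound for $K_\beta$.

To measure the room for improvement, put

$$\alpha'(A)=\sup_u\min_i\alpha_i'(u),\qquad \alpha^*(A)=\sup\{t:\ (1)\text{ converges for all }\alpha\in[0,t]^{n-1}\},$$

and define $\beta^*(A)$ in the same way in case K. The theorem of [1] gives $1<\alpha'(A)\le\alpha^*(A)$. In this paper we prove three results for strictly diagonally dominant M-matrices.

1. For fixed $0<\varepsilon<1$ and $R\ge2$, it is NP-hard to distinguish $\alpha^*\le1+\varepsilon$ from $\alpha^*\ge R$. The same holds for $\beta^*$ (Theorem 3.1).
2. Among matrices with $\alpha'\le1+2^{-n}$, it is NP-hard to distinguish $\alpha^*-1\le(1+\varepsilon)(\alpha'-1)$ from $\alpha^*\ge1+\omega$, where $\omega>0$ depends only on $\varepsilon$ (Theorem 3.2). In this worst-case sense, (2) is optimal among polynomial-time criteria unless P = NP.
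3. With one common parameter, convergence and divergence can be prescribed on any two disjoint compact subsets of $(1,\infty)$ (Theorem 3.3).

We know of no earlier complexity lower bound for these parameter ranges. The closest results come from robust control. Poljak and Rohn [7] and Nemirovskii [8] proved that robust nonsingularity and robust stability are NP-hard. Coxson and DeMarco [9] and Fu [10] proved inapproximability results for stability margins and the real structured singular value. Toker and Özbay [11] proved hardness for systems with uncertain delays, which our parameters will imitate.

Those problems allow data of arbitrary signs and a free choice of where the parameters enter. Here the signs are fixed, the method dictates how the parameters enter, and convergence on $[0,1]^{n-1}$ is automatic. We use the fact that, on a slowly oscillating error, a parameter changes the phase to first order but the amplitude only to second order. This connects the convergence range with the colouring theorem of Krokhin, Opršal, Wrochna and Živný [12].

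## 2. Preliminaries

We say that (1) *converges* if $M$ is nonsingular and $\rho(M^{-1}N)<1$. It *diverges* if $M$ is nonsingular and $\rho(M^{-1}N)>1$.

The splitting used for $K_\beta$ in [1, Eq. (5)] leaves the diagonal of $K_\beta U$ in $N_\beta$. It factors as

$$M_\beta=(I+K_\beta)(I-L),\qquad N_\beta=(I+K_\beta)U.$$

Its iteration matrix is therefore $(I-L)^{-1}U$, and for an H-matrix it converges for every $\beta$. In case K we use the actual Gauss–Seidel splitting (1). Since [1] shows that $(I+K_\beta)A$ is an H-matrix throughout the range given there, it still yields $\beta^*>1$.

**Definition 2.1.** $\mathcal M$ is the class of rational, strictly row diagonally dominant M-matrices with unit diagonal and with $a_{i,i+1}a_{i+1,i}\ne0$ for all $i$.

Every matrix in $\mathcal M$ satisfies the hypotheses of both theorems of [1]. Rational numbers are encoded in binary. It is *NP-hard to distinguish* two cases if a polynomial-time map sends the yes-instances of an NP-complete problem to the first and the no-instances to the second. Graphs $G=(V,E)$ have at least one edge.

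**Lemma 2.1** ([12, Theorem 1.3]). *For each odd $k\ge3$, it is NP-hard to distinguish graphs admitting a map $\chi:V\to\mathbb Z_k$ with $\chi(v)-\chi(v')=\pm1$ on every edge $vv'$ from graphs that are not 3-colourable.*

**Lemma 2.2** ([13]; [14, Section 2.2]). *For each $k\ge3$ there is $\gamma_k>0$ such that it is NP-hard to distinguish $k$-colourable graphs from graphs in which every assignment of $k$ colours leaves at least $\gamma_k|E|$ edges monochromatic.*

Fix an integer $R\ge2$. From now on all parameters lie in $[0,R]$. Put $\kappa=1$ in case S and $\kappa=1/(4R)$ in case K. With $\mu=\kappa(a-1)$, define

$$h(z,a)=\begin{cases}1+\mu(1-z)&\text{in case S},\\ \bigl(1-\mu(1-z)\bigr)^{-1}&\text{in case K}.\end{cases}$$

**Lemma 2.3.** *Let $a\in[0,R]$.*

(a) *On $|z|\le1$, the function $h(\cdot,a)$ is analytic and $|\partial h/\partial z|\le R$.*

(b) *Let $|z|=1$ and $d=|1-z|$. If $a\le1$, then $|h|\le1$. If $a\ge1$, then $1+\kappa(a-1)d^2/2\le|h|^2\le1+R^2d^2$.*

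(c) *As $t\to0$, $h(e^{\mathrm it},a)=\exp\bigl(\mathrm i\kappa(1-a)t+O(t^2)\bigr)$, uniformly in $a$.*

**Proof.** In case K we have $|\mu|\le1/4$, so $|1-\mu(1-z)|\ge1/2$ on the disc. Differentiation gives (a), and Taylor expansion gives (c). On the unit circle $2\operatorname{Re}(1-z)=d^2$, so

$$|h|^2=1+a(a-1)d^2\quad\text{(case S)},\qquad |h|^{-2}=1-\mu(1-\mu)d^2\quad\text{(case K)}. \tag{3}$$

This proves (b) in case S, and in case K for $a\le1$. In the remaining case, $x=\mu(1-\mu)d^2$ lies in $[0,3/4]$, and $1+x\le(1-x)^{-1}\le1+4x$ gives the claim. □

**Definition 2.2.** A *circuit* of size $m\ge1$ is a list of functions $g_0=1,g_1,\ldots,g_m$ of $z$, called gates. Each $g_j$ with $j\ge1$ is one of the following:

- a *mixture* $\sum_{l<j}p_{jl}g_l$, with rational $p_{jl}\ge0$ and $\sum_lp_{jl}\le1$;
- a *delay* $zg_l$, with $l<j$;
- a *cell* $c\,h(z,a_j)g_l$, with $l<j$ and with its own parameter $a_j$.

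The *weight* $c$ equals 1, except that in case S any common rational value in $[1/2,1]$ is allowed. Only the proof of Theorem 3.2 uses $c\ne1$. We identify a circuit with its output $\Psi=g_m$.

Products and rational convex combinations of circuits with disjoint parameters are circuits. A *chain* is a product of cells. Expanding all mixtures gives

$$\Psi(z)=\sum_\pi p_\pi\prod_{f\in\pi}f(z),\qquad p_\pi>0,\quad\sum_\pi p_\pi\le1. \tag{4}$$

Each *path* $\pi$ has at most $m$ factors, each of the form $z$ or $c\,h(z,a_j)$.

**Lemma 2.4.** *Fix the parameters of a circuit $\Psi$ of size $m$, and let $|\zeta|=1$. Suppose that $\prod_{f\in\pi}\max(1,|f(\zeta)|)\le\Gamma$ for every path. Let $D$ be an integer such that*

$$\zeta^D\Psi(\zeta)=e^\xi,\qquad0<\sigma\le\min(1,\operatorname{Re}\xi),\qquad D\ge40Rm\Gamma|\xi|/\sigma.$$

*Then $z^D\Psi(z)=1$ has a root with $|z|\le1-\sigma/(4D)$.*

**Proof.** For $|s|\le\sigma/2$, put $z=\zeta e^{(s-\xi)/D}$. Then

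$$|z|\le e^{-\sigma/(2D)}\le1-\frac{\sigma}{4D},\qquad |z-\zeta|\le\frac{2|\xi|}{D}.$$

Between $\zeta$ and $z$, each factor in (4) changes by at most $y=2R|\xi|/D$, and $my\le\sigma/(20\Gamma)$. Hence

$$|\Psi(z)-\Psi(\zeta)|\le\Gamma\bigl((1+y)^m-1\bigr)\le2\Gamma my\le\sigma/10.$$

Since $z^D\Psi(z)=e^s\Psi(z)/\Psi(\zeta)$ and $|\Psi(\zeta)|\ge1$, we get $|z^D\Psi(z)-e^s|<\sigma/4$. On $|s|=\sigma/2$ we have $|e^s-1|\ge|s|-|s|^2\ge\sigma/4$. Rouché's theorem, applied in the variable $s$, gives the root. □

The next lemma turns a circuit into a matrix.

**Lemma 2.5.** *Let $\Psi$ be a circuit of size $m$, let $D\ge1$ be an integer, and let $\delta\in(0,1)$ be rational. In time polynomial in $D$ and the encoding lengths of $\Psi$ and $\delta$, one can construct $A\in\mathcal M$ of order $n=4(m+D)$ with the following properties. The cell parameters are distinct parameters of (1), and for every parameter vector in $[0,R]^{n-1}$:*

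(a) *if $|\Psi|\le1-\delta$ on the unit circle, then (1) converges;*

(b) *if $z^D\Psi(z)=1$ has a root with $|z|\le1-\delta$, then (1) diverges.*

**Proof.** Append $D-1$ delays, so that the last gate is $z^{D-1}\Psi$. Give gate $j\ge0$ the block of indices $j_s=4j+s$, $s=1,\ldots,4$. Its *output index* $o_j$ is $j_1$, except that $o_j=j_2$ for a cell in case K. Let $o$ be the output index of the last gate.

We define a matrix $B\ge0$ and let $Q(z)=M-zN$ belong to $A_0=I-B$. Set $B(1,o)=1$. The other nonzero entries are listed below, together with the corresponding rows of $Q(z)y=0$. Here $\vartheta=\kappa/(1+\kappa)$, and the cell parameter $a$ is $\alpha_{j_1}$ or $\beta_{j_1}$.

| Gate $j$ | Entries of $B$ | Rows of $Q(z)y=0$ |
|---|---|---|
| mixture | $B(j_1,o_l)=p_{jl}$ | $y_{j_1}=\sum_lp_{jl}y_{o_l}$ |
| delay | $B(j_3,o_l)=B(j_1,j_3)=1$ | $y_{j_3}=y_{o_l}$, $\ y_{j_1}=zy_{j_3}$ |
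| cell, case S | $B(j_2,o_l)=1$, $\ B(j_1,j_2)=c$ | $y_{j_2}=y_{o_l}$, $\ y_{j_1}=ca\,y_{o_l}+c(1-a)zy_{j_2}$ |
| cell, case K | $B(j_1,j_2)=1$, $\ B(j_2,j_1)=\vartheta$, $\ B(j_2,o_l)=1-\vartheta$ | $y_{j_1}=zy_{j_2}$, $\ (1-a\vartheta)y_{j_2}=(1-a)\vartheta y_{j_1}+(1-\vartheta)y_{o_l}$ |

To verify the last column, note that entries of $B$ adjacent to the diagonal occur only inside cells. Thus the preconditioner changes only one row of each cell. In case S it adds $ac$ times row $j_2$ to row $j_1$. In case K it adds $a\vartheta$ times row $j_1$ to row $j_2$.

Write $Q=Q_0-ze_1e_o^{\mathrm T}$. Then $Q_0$ is block lower triangular. Its diagonal blocks have determinant 1, except for cells in case K, where the determinant is $(1-\vartheta)/h(z,a)$. Hence $|\det Q_0|\ge2^{-n}$ for $|z|\le1$. By the table, the solution of $Q_0y=e_1$ satisfies $y_{o_j}=g_j$ for every $j$. The rank-one determinant formula gives

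$$\det Q(z)=\det Q_0(z)\,\bigl(1-z^D\Psi(z)\bigr). \tag{5}$$

Let $J$ have ones at the positions adjacent to the diagonal where $B$ vanishes, and zeros elsewhere. Set

$$A=I-(1-\eta)B-\frac\eta4J,\qquad\eta=\frac1{8n}\Bigl(\frac\delta{4+4R}\Bigr)^n. \tag{6}$$

The row sums of $B$ are at most 1, so those of $I-A$ are at most $1-\eta/2$. Thus $A\in\mathcal M$.

Let $\widetilde Q(z)=M-zN$ belong to $A$, and let $|z|\le1$. Both $Q$ and $\widetilde Q$ have $\infty$-norm at most $2+2R$. In that norm, $A$ and $A_0$ differ by at most $3\eta/2$ and their preconditioners by at most $R\eta$. Therefore $\|\widetilde Q-Q\|_\infty\le4(1+R)\eta$. A determinant is bounded by the product of the 1-norms of its rows, so replacing one row at a time gives

$$|\det\widetilde Q(z)-\det Q(z)|\le2n\eta(2+2R)^n=\tfrac14(\delta/2)^n. \tag{7}$$

In particular, $|\det M|=|\det\widetilde Q(0)|\ge\frac34\,2^{-n}$.

Under (a), the maximum principle and (5) give $|\det Q|\ge2^{-n}\delta$ on the closed disc. By (7), $\det\widetilde Q$ has no zero there, so $\rho(M^{-1}N)<1$.

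Under (b), let $z_0$ be the root. If all eigenvalues $\lambda_i$ of $M^{-1}N$ had modulus at most 1, then

$$|\det\widetilde Q(z_0)|=|\det M|\prod_i|1-\lambda_iz_0|\ge\tfrac34(\delta/2)^n.$$

This contradicts (5) and (7). □

We now make convergence depend on the values of a circuit near one low frequency. For an integer $q\ge2$, put

$$\zeta_q=\frac{q+\mathrm i}{q-\mathrm i}=e^{\mathrm i\theta},\qquad\theta=2\arctan\frac1q,\qquad I_q=\{e^{\mathrm it}:|t-\theta|\le q^{-2}\}.$$

**Lemma 2.6.** *Fix $\varepsilon,\nu\in(0,1)$. There are $\gamma\in(0,1)$ and $q_0$, depending only on $R,\varepsilon,\nu$, with the following property. Let $q\ge q_0$, and let $F$ be a circuit of weight 1 with at most $q^2$ cells on each path. In time polynomial in $q$ and the encoding length of $F$, one can construct $A\in\mathcal M$, whose parameters include those of $F$, such that for every parameter vector in $[0,R]^{n-1}$:*

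(a) *if $|F|\le\gamma$ on $I_q$, then (1) converges;*

(b) *if $|F(\zeta_q)|\ge\nu$ and all parameters outside $F$ are at least $1+\varepsilon$, then (1) diverges.*

**Proof.** Write $\zeta=\zeta_q$ and put

$$C=\Bigl\lceil\frac{900}{\kappa\varepsilon\nu^2}\Bigr\rceil,\qquad\Gamma=e^{9CR^2},\qquad\gamma=1/\Gamma,\qquad\ell=32CR^2q^6.$$

With $\phi(z)=((1+z)/2)^\ell$, define

$$\Phi(z)=\tfrac14\phi(z)+\tfrac18\phi(\zeta z)+\tfrac18\phi(\bar\zeta z)=\frac14\sum_{j=0}^\ell2^{-\ell}\binom\ell j(1+\cos j\theta)z^j.$$

The coefficients are nonnegative rationals of polynomial length, with sum at most $1/2$. So $\Phi$ is a circuit, and $|\Phi|\le1/2$ on the unit circle. Moreover,

$$|\phi(e^{\mathrm it})|\le e^{-\ell t^2/8}\le e^{-4CR^2q^2}\qquad(q^{-2}\le|t|\le\pi). \tag{8}$$

Let $Z$ be a chain of $Cq^2$ new cells, and let $\Psi=\Phi ZF$ have size $m$. Each path has at most $2Cq^2$ cells. By Lemma 2.3(b), on the unit circle

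$$\prod_{f\in\pi}\max(1,|f(z)|)\le\exp\bigl(CR^2q^2|1-z|^2\bigr). \tag{9}$$

The same bound holds for $|Z|$ and $|ZF|$. On $I_q$ we have $|1-z|\le3/q$, so the bound is at most $\Gamma$ there.

Under (a), we bound $\Psi$ on three parts of the circle.

- On $I_q$ we have $|\Psi|\le\Gamma\gamma/2=1/2$. The same holds on the conjugate arc, because $\Psi$ has real coefficients.
- On $\{e^{\mathrm it}:|t|\le q^{-2}\}$ we have $|\Psi|\le\frac12e^{CR^2/q^2}\le3/4$, if $q_0$ is large.
- Elsewhere, (8) applies to all three terms of $\Phi$, and (9) gives $|\Psi|\le1/2$.

Under (b), use $|1-\zeta|^2=4/(q^2+1)\ge2/q^2$. Lemma 2.3(b) gives

$$|Z(\zeta)|^2\ge(1+\kappa\varepsilon/q^2)^{Cq^2}\ge900/\nu^2.$$

By (8), $|\Phi(\zeta)|\ge1/10$. Hence $3\le|\Psi(\zeta)|\le\Gamma$. For every $D$, the principal logarithm $\xi$ of $\zeta^D\Psi(\zeta)$ satisfies $\operatorname{Re}\xi\ge1$ and $|\xi|\le9CR^2+\pi$. So Lemma 2.4 applies with $\sigma=1$ and with $D$ a constant multiple of $m$, independent of the parameters.

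Lemma 2.5, with this $D$ and $\delta=1/(4D)$, now proves both assertions. □

For fixed rational $\lambda>0$, a *shifter of range $\lambda$* is a chain $X$ of $\lceil\lambda q/(2\kappa)\rceil$ cells of weight 1. Let $\bar a$ be the mean of its parameters. Points of $I_q$ have argument $2/q+O(q^{-2})$, so Lemma 2.3(c) gives

$$X(z)=e^{\mathrm i\lambda(1-\bar a)}+O(1/q)\qquad(z\in I_q), \tag{10}$$

uniformly in the parameters. We call $\lambda(1-\bar a)$ the *angle* of $X$. Its absolute value is at most $R\lambda$, and every angle in $[0,\lambda]$ is attained with parameters in $[0,1]$. Similarly, for fixed $\psi\ge0$ and an integer $d\ge0$ with $|d-\psi q/2|\le1$,

$$z^d=e^{\mathrm i\psi}+O(1/q)\qquad(z\in I_q). \tag{11}$$

## 3. Hardness and divergence results

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$ and an integer $R\ge2$. In each of the cases S and K, it is NP-hard to distinguish, for $A\in\mathcal M$, between:*

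(i) *(1) diverges for some parameter vector in $[0,1+\varepsilon]^{n-1}$;*

(ii) *(1) converges for every parameter vector in $[0,R]^{n-1}$.*

*Consequently, $\alpha^*$ and $\beta^*$ are NP-hard to approximate on $\mathcal M$ within any constant factor.*

**Proof.** Fix an odd $k\ge13R$, so that $\pi/k\le1/(4R)$. Let $G$ be an instance of Lemma 2.1, and orient its edges arbitrarily. Take $\gamma$ and $q_0$ from Lemma 2.6 with $\nu=1/2$. The integer $q$ is chosen below.

For each vertex $v$, take a shifter $X_v$ of range 7. For each edge $e$, take a shifter $Y_e$ of range 7 and two shifters $W_e,W_e'$ of range $1/(4R)$. Denote their angles by $x_v,y_e,w_e,w_e'$. Choose an integer $d$ with $|d-\pi q/2|\le1$, and set

$$F_1=\frac1{|E|}\sum_{e=vv'}Y_e\,\frac{W_eX_v+z^dW_e'X_{v'}}2.$$

This is a circuit, in which the output of $X_v$ is used by all edges at $v$. By (10) and (11), on $I_q$ the term of $e$ equals

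$$\tfrac12e^{\mathrm iy_e}\bigl(e^{\mathrm i(x_v+w_e)}-e^{\mathrm i(x_{v'}+w_e')}\bigr)+O(1/q). \tag{12}$$

The implied constants depend only on $R$.

Suppose that $G$ has a map $\chi$ as in Lemma 2.1. Choose $x_v\in[0,2\pi)$ with $x_v\equiv\chi(v)(\pi-\pi/k)\pmod{2\pi}$. This is well defined because $k$ is odd. On each edge, $x_v-x_{v'}\equiv\pi\pm\pi/k$. We can therefore choose $w_e,w_e'\in\{0,\pi/k\}$ and $y_e\in[0,2\pi)$ with

$$x_v+w_e-x_{v'}-w_e'\equiv\pi,\qquad y_e\equiv-x_v-w_e\pmod{2\pi}.$$

All these angles are attained with parameters in $[0,1]$, and (12) gives

$$F_1(\zeta_q)=1+O(1/q). \tag{13}$$

Suppose instead that $G$ is not 3-colourable, and take any parameters in $[0,R]$. Divide the circle into three half-open arcs of equal length. For some edge $e=vv'$, the points $e^{\mathrm ix_v}$ and $e^{\mathrm ix_{v'}}$ lie in the same arc. Since $|w_e|,|w_e'|\le1/4$, the main term of (12) for this edge has modulus at most $\sin(\pi/3+1/4)<0.97$. All other main terms have modulus at most 1. Hence

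$$|F_1|\le1-\frac{0.03}{|E|}+O(1/q)\qquad\text{on }I_q. \tag{14}$$

Let $F$ be the product of $C_0|E|$ copies of $F_1$ with disjoint parameters, where $C_0=\lceil50\log(1/\gamma)\rceil$. Take $q=C_1|E|$, where $C_1\ge q_0$ is a sufficiently large integer constant. A path of $F$ has $O(C_0|E|q)$ cells, which is at most $q^2$.

For the first kind of graph, (13) gives $|F(\zeta_q)|\ge1-O(C_0/C_1)\ge1/2$ for suitable parameters in $[0,1]$. For the second kind, (14) gives

$$|F|\le\Bigl(1-\frac1{50|E|}\Bigr)^{C_0|E|}\le\gamma\qquad\text{on }I_q$$

for all parameters in $[0,R]$.

Lemma 2.6 now produces $A$ in polynomial time. For the first kind of graph, setting all parameters outside $F$ equal to $1+\varepsilon$ gives (i). For the second kind we get (ii). The last assertion follows because $R$ is arbitrary. □

When $\alpha'(A)$ is close to 1, Theorem 3.1 leaves open the possibility of always enlarging the excess $\alpha'(A)-1$ wherever there is room to do so. To rule this out we work near $z=-1$, where $|h(z,a)|$ approaches its maximum $2a-1$ for $a\ge1$.

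**Theorem 3.2.** *Consider case S. For every $\varepsilon\in(0,1)$ there is $\omega>0$ such that, among matrices $A\in\mathcal M$ with $\alpha'(A)-1\le2^{-n}<\omega/2$, it is NP-hard to distinguish between:*

(i) $\alpha^*(A)-1\le(1+\varepsilon)\bigl(\alpha'(A)-1\bigr)$;

(ii) $\alpha^*(A)\ge1+\omega$.

**Proof.** Take $R=2$. Choose an odd prime $k$ with

$$(1+\varepsilon)\bigl(1+\cos(\pi/k)\bigr)\ge2+\varepsilon.$$

Then $\zeta=-e^{\mathrm i\pi/k}$ is a primitive $k$th root of unity. Let $G$ be an instance of Lemma 2.2, with its edges oriented. All constants below depend only on $\varepsilon$.

Use cells of weight $c=1/(1+2\tau)$, where $0<\tau\le\tau_0$ and $\tau_0\le1/2$ is a sufficiently small constant. Let $X_v$ and $Y_e$ be chains of $k-1$ cells, and let $W_e$ be a chain of $k-2$ cells. Let $Z$ be a chain of $\ell=\lceil(6k+2)/\varepsilon\rceil$ cells. Set

$$\Psi=Z\cdot\frac{1+z^k}2\cdot\frac1{|E|}\sum_{e=vv'}Y_e\,\frac{X_v+zW_eX_{v'}}2. \tag{15}$$

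The size $m$ of this circuit does not depend on $\tau$. The coefficients of each mixture sum to 1. Each path contains the $\ell$ cells of $Z$ and at most $3k$ other cells.

*Step 1: colourable graphs.* Let $\chi:V\to\{0,\ldots,k-1\}$ be a proper colouring. Outside $Z$ we use only the parameters 0 and 1, for which $h(z,0)=z$ and $h(z,1)=1$. Give $X_v$ exactly $\chi(v)$ zero parameters. For $e=vv'$, give $W_e$ exactly $j$ zeros, where $0\le j\le k-2$ and

$$1+j+\chi(v')\equiv\chi(v)\pmod k.$$

Give $Y_e$ a number of zeros congruent to $-\chi(v)$ modulo $k$. At $z=\zeta$, the average over the edges in (15) is then a real number in $[c^{3k},1]$.

Give every cell of $Z$ the parameter $a=1+(1+\varepsilon)\tau$. Then

$$\log\bigl(c\,h(\zeta,a)\bigr)=\tau\bigl((1+\varepsilon)(1-\zeta)-2\bigr)+O(\tau^2),$$

whose real part is at least $\varepsilon\tau-O(\tau^2)$. Thus $\Psi(\zeta)=e^\xi$, where for a constant $C$

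$$|\xi|\le C\tau,\qquad\operatorname{Re}\xi\ge(\ell\varepsilon-6k)\tau-O(\tau^2)\ge\tau.$$

For small $\tau_0$ we may take $\Gamma=2$ and $\sigma=\tau$ in Lemma 2.4. So for every multiple $D$ of $k$ with $D\ge160Cm$, the equation $z^D\Psi(z)=1$ has a root with $|z|\le1-\tau/(4D)$.

*Step 2: graphs far from colourable.* Suppose that every assignment of $k$ colours leaves at least $\gamma_k|E|$ edges monochromatic. We claim that, for a small constant $\omega\in(0,1)$ and all parameters in $[0,1+\omega]$,

$$|\Psi(e^{\mathrm it})|\le1-\tau\qquad(|t|\le\pi). \tag{16}$$

For $|t|\le\pi/k$, (3) gives $|h|\le e^{\omega t^2}$, while $|1+z^k|/2\le e^{-k^2t^2/8}$. If $(\ell+3k)\omega\le k^2/8$, it follows that $|\Psi|\le c\le1-\tau$.

For $\pi/k\le|t|\le\pi$, first take $c=1$ and parameters in $[0,1]$. Colour $v$ by the number of parameters of $X_v$ that are at most $1/2$. There is a constant $\delta_0>0$ such that every monochromatic edge satisfies

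$$\Bigl|\frac{1+z^k}2\cdot\frac{X_v+zW_eX_{v'}}2\Bigr|\le1-\delta_0. \tag{17}$$

Indeed, the left side is at most 1 and is a continuous function of $t$ and $3k-4$ parameters. If no such $\delta_0$ existed, compactness would give a limit of monochromatic configurations at which it equals 1. At that limit, $z^k=1$, $z\ne1$, every cell factor has modulus 1, and $X_v=zW_eX_{v'}$.

By (3), each limiting parameter is 0 or 1. Hence $X_v$ and $X_{v'}$ have equally many zero parameters, and so $zW_e=1$. But $zW_e=z^j$ with $1\le j\le k-1$, which is impossible because $k$ is prime. This proves (17).

It follows that $|\Psi|\le1-\gamma_k\delta_0$. Every path has a bounded number of cells, so restoring $c$ and allowing parameters up to $1+\omega$ changes $\Psi$ by $O(\tau+\omega)$. This proves (16) for small $\tau_0$ and $\omega$.

*Step 3: the matrix.* Choose a multiple $D=O(m)$ of $k$ with $D\ge160Cm$, and put

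$$n=4(m+D),\qquad\tau=2^{-n-1},\qquad\delta=\tau/(4D).$$

We take $D$ large enough that $\tau\le\tau_0$ and $2^{-n}<\omega/2$. Let $A$ be the matrix (6), which is computed in polynomial time. By Lemma 2.5, the graphs of Step 1 give $\alpha^*(A)\le1+(1+\varepsilon)\tau$, and those of Step 2 give $\alpha^*(A)\ge1+\omega$. It remains to prove

$$1+\tau\le\alpha'(A)\le1+2\tau. \tag{18}$$

For $u=(1,\ldots,1)^{\mathrm T}$, formula (2) gives $\alpha_i'(u)\ge1+r_i/(2|a_{i,i+1}|)$. In the first row of a cell, $|a_{i,i+1}|\le c$ and

$$r_i=1-(1-\eta)c-\eta/4\ge1-c=2\tau c.$$

In every other row $i<n$, we have $|a_{i,i+1}|=\eta/4$ and $r_i\ge\eta/2$. This proves the lower bound in (18).

For the upper bound, suppose that $u>0$, $r=Au>0$ and $\min_i\alpha_i'(u)>a:=1+2\tau$. Consider a cell $j$ with input gate $l$. Put $i=j_1$ and $g=u_{i+1}-r_{i+1}$. Then

$$u_{i+1}\ge g\ge(1-\eta)u_{o_l},\qquad r_i\le u_i-(1-\eta)c\,u_{i+1}.$$

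Substituting in (2) gives

$$u_{o_j}>(1-\eta)c\bigl((a-1)u_{i+1}+ag\bigr)\ge(1-\eta)^2\,\frac{1+4\tau}{1+2\tau}\,u_{o_l}\ge(1-\eta)^2(1+\tau)u_{o_l}.$$

From $Au>0$ we also get $u_{o_j}\ge(1-\eta)^2u_{o_l}$ for a delay, $u_{o_j}\ge(1-\eta)\sum_lp_{jl}u_{o_l}$ for a mixture, and $u_1\ge(1-\eta)u_o$. Every path contains a cell, and the path weights sum to 1. Therefore

$$u_1\ge(1-\eta)^n(1+\tau)u_1\ge(1-\tau/8)(1+\tau)u_1>u_1,$$

a contradiction. This proves (18) and the theorem. □

**Corollary 3.1.** *Assume P $\ne$ NP. Let $t(A)$ be a rational number computable in polynomial time, with $t(A)\le\alpha^*(A)$ for all $A\in\mathcal M$. For each rational $\varepsilon\in(0,1)$ there are $\omega>0$ and matrices $A\in\mathcal M$ of arbitrarily large order such that*

$$t(A)-1<(1+\varepsilon)\bigl(\alpha'(A)-1\bigr)\le2^{1-n},\qquad\text{although}\qquad\alpha^*(A)\ge1+\omega.$$

**Proof.** By (2), for rational $s$ the condition $\alpha'(A)>s$ is the solvability of a system of strict linear inequalities in $u$. So the first displayed inequality can be tested in polynomial time. Apply Theorem 3.2 with $\varepsilon/2$. The inequality holds in case (i). If it failed for all sufficiently large matrices in case (ii), the test would distinguish the two cases. □

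The last theorem needs no complexity assumption. It shows that, even for one common parameter, no condition of the form $0\le a<a'$ can describe convergence completely.

**Theorem 3.3.** *Let $\Sigma_0\subset[0,\infty)$ and $\Sigma_1\subset(1,\infty)$ be disjoint nonempty compact sets. In each of the cases S and K, there is $A\in\mathcal M$ for which (1), with all parameters equal to $a$, converges for every $a\in\Sigma_0$ and diverges for every $a\in\Sigma_1$.*

**Proof.** Choose $R$ and $\varepsilon\in(0,1)$ with $\Sigma_0\subset[0,R]$ and $\Sigma_1\subset[1+\varepsilon,R]$. The map $w(a)=e^{\mathrm i(1-a)/R}$ is injective on $[0,R]$. Take a smooth function on the unit circle that equals 0 on $w(\Sigma_0)$ and 1 on $w(\Sigma_1)$. Its Fourier series converges absolutely. After scaling, we obtain $f(w)=\sum_jf_jw^j$ and $\nu\in(0,1)$ with

$$\sum_j|f_j|\le1,\qquad f=0\ \text{ on }w(\Sigma_0),\qquad f=2\nu\ \text{ on }w(\Sigma_1).$$

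Let $\gamma$ be given by Lemma 2.6 for $R,\varepsilon,\nu$. Truncate the series and round the moduli of its coefficients down to rationals. This gives

$$\tilde f(w)=\sum_{|j|\le\ell}p_je^{\mathrm i\psi_j}w^j,\qquad\max_{|w|=1}|\tilde f-f|\le\tfrac12\min(\gamma,\nu),$$

with rational $p_j\ge0$, $\sum_jp_j\le1$ and $\psi_j\in[0,2\pi)$.

Let $X_j$ be a shifter of range $(j+\ell+1)/R$, and consider the circuit

$$F=\sum_{|j|\le\ell}p_j\,z^{\lceil\psi_jq/2\rceil}X_j.$$

Each path has $O(q)$ cells. When all parameters equal $a$, (10) and (11) give

$$F(z)=w(a)^{\ell+1}\tilde f(w(a))+O(1/q),$$

uniformly for $z\in I_q$ and $a\in[0,R]$. For large $q$, we therefore have $|F|\le\gamma$ on $I_q$ when $a\in\Sigma_0$, and $|F(\zeta_q)|\ge\nu$ when $a\in\Sigma_1$. Lemma 2.6 provides the matrix. □

**Remark 3.1.** Interlacing finite sets in Theorem 3.3 shows that the convergence set of a common parameter can have arbitrarily many components. The restriction $\Sigma_1\subset(1,\infty)$ is necessary, since [1] gives convergence on $[0,1]$.

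Theorems 3.1 and 3.2 are worst-case statements about independent parameters. The matrices constructed are large and nonsymmetric, and most of their entries adjacent to the diagonal are exponentially small. The theorems do not exclude better efficient criteria for special classes, such as symmetric or tridiagonal matrices. They apply to every polynomial-time criterion that, like (2), guarantees convergence on a box of parameters for all the H-matrices considered in [1].

## References

[1] Q. Liu, G. Chen, J. Cai, Convergence analysis of the preconditioned Gauss–Seidel method for H-matrices, Comput. Math. Appl. 56 (2008) 2048–2053.

[2] A.D. Gunawardena, S.K. Jain, L. Snyder, Modified iterative methods for consistent linear systems, Linear Algebra Appl. 154–156 (1991) 123–143.

[3] T. Kohno, H. Kotakemori, H. Niki, M. Usui, Improving the modified Gauss–Seidel method for Z-matrices, Linear Algebra Appl. 267 (1997) 113–123.

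[4] W. Li, W. Sun, Modified Gauss–Seidel type methods and Jacobi type methods for Z-matrices, Linear Algebra Appl. 317 (2000) 227–240.

[5] A. Hadjidimos, D. Noutsos, M. Tzoumas, More on modifications and improvements of classical iterative schemes for M-matrices, Linear Algebra Appl. 364 (2003) 253–279.

[6] L.Y. Sun, Some extensions of the improved modified Gauss–Seidel iterative method for H-matrices, Numer. Linear Algebra Appl. 13 (2006) 869–876.

[7] S. Poljak, J. Rohn, Checking robust nonsingularity is NP-hard, Math. Control Signals Systems 6 (1993) 1–9.

[8] A. Nemirovskii, Several NP-hard problems arising in robust stability analysis, Math. Control Signals Systems 6 (1993) 99–105.

[9] G.E. Coxson, C.L. DeMarco, The computational complexity of approximating the minimal perturbation scaling to achieve instability in an interval matrix, Math. Control Signals Systems 7 (1994) 279–291.

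[10] M. Fu, The real structured singular value is hardly approximable, IEEE Trans. Automat. Control 42 (1997) 1286–1288.

[11] O. Toker, H. Özbay, Complexity issues in robust stability of linear delay-differential systems, Math. Control Signals Systems 9 (1996) 386–400.

[12] A. Krokhin, J. Opršal, M. Wrochna, S. Živný, Topology and adjunction in promise constraint satisfaction, SIAM J. Comput. 52 (2023) 38–79. Numbering as in arXiv:2003.11351.

[13] E. Petrank, The hardness of approximation: gap location, Comput. Complexity 4 (1994) 133–157.

[14] V. Guruswami, A.K. Sinop, Improved inapproximability results for maximum k-colorable subgraph, Theory Comput. 9 (2013) 413–435. Numbering as in arXiv:0910.2271.
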